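\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A short convergence proof for the federated Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the federated Kaczmarz algorithm of Jeong, Needell
and Wu converges linearly in mean square. The server's first projection lands
on the output of a client, and in the regimes they analyze no later projection
can increase the error. The Pythagorean theorem and an average over the clients
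finish the proof. This one argument covers both of their convergence theorems
and their corollary for underdetermined systems, and it gives an explicit rate.
A planar example shows that outside these regimes the mean square error can
grow exponentially.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we simplify the convergence analysis of FedRK, a solver for
linear systems introduced by Jeong, Needell and Wu \cite{JNW}. As in federated
learning \cite{McMahan}, the data stay with the clients, and a server sees only
the updates they compute. The basic step is that of Kaczmarz \cite{Kaczmarz}:
project the current point orthogonally onto the solution set of one equation.
In the randomized Kaczmarz algorithm (RK) of Strohmer and Vershynin \cite{SV},
the equation is drawn with probability proportional to the squared norm of its
row.

Let $A\in\R^{m\times n}$, and divide the equations $Ax=b$ into blocks
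$A_ix=b_i$, one for each client $i\in[M]=\{1,\dots,M\}$. Write
\[
C_i=\{x\in\R^n:A_ix=b_i\},\qquad C=C_1\cap\dots\cap C_M,
\]
and let $P_V$ be the orthogonal projection onto an affine subspace $V$. From a
given point $X^{(0)}$, FedRK produces $X^{(1)},X^{(2)},\dots$ by repeating
Algorithm~\ref{alg}. Its parameters are the number $N$ of participating
clients, the number $\tau\in\{1,2,\dots,\infty\}$ of local steps, and the number
$\tau_g\in\{1,2,\dots\}$ of server steps. The hyperplane $H_i$ is written
$\langle\Delta_i,z\rangle=d_i$ in \cite{JNW}, with $\Delta_i=y_i-x$ and
$d_i=\langle\Delta_i,\Delta_i+x\rangle$.

\begin{algorithm}[ht]
\caption{One round of FedRK \cite{JNW}, starting from $x=X^{(t)}$}\label{alg}
\begin{enumerate}
\item Draw a set $S\subseteq[M]$ of $N$ clients.
\item Each client $i\in S$ takes $\tau$ steps of RK on its own equations,
starting from $x$, and arrives at $y_i$. For $\tau=\infty$, this means
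$y_i=P_{C_i}x$.
\item Let $S'=\{i\in S:y_i\ne x\}$, and let
$H_i=\{z:\langle y_i-x,\,z-y_i\rangle=0\}$ for $i\in S'$.
\item Starting from $x$, the server makes $\tau_g$ successive projections, each
onto $H_i$ for a fresh uniformly random $i\in S'$. The result is $X^{(t+1)}$.
If $S'=\emptyset$, then $X^{(t+1)}=x$.
\end{enumerate}
\end{algorithm}

We make two assumptions, neither of which restricts the shape or rank of $A$.

\begin{assumption}\label{as:system}
The system $Ax=b$ is consistent, and $A$ has no zero row.
\end{assumption}

\begin{assumption}\label{as:sampling}
In each round, $S$ is drawn from a fixed distribution, independently of the
past, and $p_i=\mathbb{P}(i\in S)/N$ is positive for every $i\in[M]$.
\end{assumption}

\noindent The $p_i$ sum to one, and uniform sampling gives $p_i=1/M$. The rate
of convergence is governed by the positive semidefinite matrix
\begin{equation}\label{eq:W}
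W=\sum_{i=1}^M p_iW_i,\qquad
W_i=\begin{cases}
A_i^TA_i/\norm{A_i}_F^2 & \text{if }\tau<\infty,\\[2pt]
I-P_{\ker A_i} & \text{if }\tau=\infty.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:system} and~\ref{as:sampling}, suppose that
$\tau_g=1$ or $\tau=\infty$. Let $x^*=P_CX^{(0)}$, and let $\lambda\in(0,1]$ be
the smallest nonzero eigenvalue of $W$. Then
\[
\E\norm{X^{(t)}-x^*}^2\le(1-\lambda)^t\,\norm{X^{(0)}-x^*}^2,
\qquad t=0,1,\dots.
\]
\end{theorem}

\noindent The analysis in \cite{JNW} places the origin at a solution, so that
$b=0$. In those coordinates we obtain the following.

\begin{corollary}\label{cor:JNW}
In the setting of Theorem~\ref{thm:main}, let $b=0$. There is $\beta\in(0,1)$,
independent of $X^{(0)}$, such that
\[
\E\norm{X^{(t)}-P_CX^{(0)}}^2\le\beta^t\,\norm{X^{(0)}}^2,\qquad t=0,1,\dots.
\]
\end{corollary}

\noindent When $C=\{0\}$, the case $\tau_g=1$ is \cite[Theorem~1]{JNW} and the
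case $\tau=\infty$ is \cite[Theorem~2]{JNW}. For general $C$, the case
$\tau=\infty$ is \cite[Corollary~1]{JNW}.

The only earlier proofs of these statements that we know are those of
\cite{JNW}, where the two regimes are treated separately. Most of the work goes
into $\tau=\infty$. There, the hyperplanes generated at a point $x$ are applied
to a second point $y$, and the resulting contraction is bounded on a subset of
a product of two spheres \cite[Theorem~4]{JNW}. The proof uses the implicit
function theorem and compactness, and a corollary and two covering lemmas lead
from this bound to convergence. However, the server's first projection is
applied to $x$ itself, and it gives exactly
\begin{equation}\label{eq:first}
P_{H_i}x=y_i,
\end{equation}
because $y_i$ lies in $H_i$ and $y_i-x$ is normal to $H_i$. So there is no need
to study how $H_i$ varies with $x$.

The ingredients of our proof are known. The identity \eqref{eq:first} and the
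comparison with a single local step underlie the treatment of finite $\tau$ in
\cite{JNW}, and that paper also discards the later server steps by
nonexpansiveness when $\tau=\infty$. Pang \cite{Pang} earlier accelerated
alternating projections by using the fact that a projection onto an affine
subspace reveals a hyperplane containing it. The computation for one RK step is
from \cite{SV}. For $N=1$ and $\tau=\infty$, FedRK is the randomized block
Kaczmarz method studied by Needell and Tropp \cite{NT}. Expressing the rate by
the smallest nonzero eigenvalue of an averaged projection, with no rank
assumption, follows Gower and Richt\'arik \cite[Theorem~1.1]{GR}.

\subsection{Contribution}

We observe that \eqref{eq:first} settles both regimes at once. The convergence
analysis becomes a single inequality for one round, which we prove from scratch.
It needs no topology, no comparison with an auxiliary linear system, and no
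separate argument for underdetermined systems. It also gives a value for the
constant $\beta$, whose existence is asserted in \cite{JNW}. As supplements, we
give a brief proof of \cite[Theorem~4]{JNW}, and we show that the hypothesis
``$\tau_g=1$ or $\tau=\infty$'' cannot simply be deleted.

\subsection{Organization}

Sections~\ref{sec:notation}--\ref{sec:proof} contain the entire convergence
proof. The two supplements, which it does not use, are in
Sections~\ref{sec:spheres} and~\ref{sec:example}. Section~\ref{sec:discussion}
comments on the rate and on other sampling rules.

\section{Main Results}\label{sec:main}

\subsection{Notation}\label{sec:notation}

Let $R=(\ker A)^\perp$ be the row space of $A$. In both cases of \eqref{eq:W},
we have $0\preceq W_i\preceq I$ and $\ker W_i=\ker A_i$. Since the $p_i$ are
positive and sum to one, $0\preceq W\preceq I$ and $\ker W=\ker A$. Thus
$0<\lambda\le1$, and
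\begin{equation}\label{eq:gap}
x^TWx\ge\lambda\norm{x}^2\qquad\text{for all }x\in R.
\end{equation}

\subsection{A one-round estimate}\label{sec:round}

\emph{Roadmap of the proof:} We measure progress by the drop in the squared
norm. A client makes at least the progress of its first projection, and the
server makes at least the progress of the first client it picks.

\begin{lemma}\label{lem:round}
Let $b=0$, and suppose that $\tau_g=1$ or $\tau=\infty$. The result $X^+$ of
one round started from any $x\in\R^n$ satisfies
\[
\E\norm{X^+}^2\le\norm{x}^2-x^TWx.
\]
\end{lemma}

\begin{proof}
For $i\in S$, put $g_i=\norm{x}^2-\norm{y_i}^2$. The clients project onto linear
subspaces, so none of their steps increases the norm, and $g_i\ge0$. If
$\tau=\infty$, the Pythagorean theorem gives $g_i=x^TW_ix$. If $\tau<\infty$, we
apply it to the first local step and sum over the rows $a$ of $A_i$ to get
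\[
\E(g_i\mid S)\ge\sum_a\frac{\norm{a}^2}{\norm{A_i}_F^2}\,
\frac{\langle a,x\rangle^2}{\norm{a}^2}=x^TW_ix .
\]

By \eqref{eq:first}, the server's first step takes $x$ to $y_i$ for a uniformly
random $i\in S'$. If there are further steps, then $\tau=\infty$. In that case
$y_j\perp y_j-x$, that is, $0\in H_j$, for every $j\in S'$, so these steps do not
increase the norm. Since $g_i$ is nonnegative and vanishes on $S\setminus S'$,
\[
\norm{x}^2-\E\bigl(\norm{X^+}^2\bigm|S,(y_i)_{i\in S}\bigr)
\ \ge\ \frac1{|S'|}\sum_{i\in S'}g_i\ \ge\ \frac1N\sum_{i\in S}g_i .
\]
(If $S'=\emptyset$, omit the middle term; the other two are zero.) The
expectation of the right side is at least $\sum_{i=1}^Mp_i\,x^TW_ix=x^TWx$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:JNW}}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm commutes with translations, so we may take $x^*=0$. Then $b=0$ and
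$X^{(0)}\in R$. The clients move along rows of $A$, and the server moves along
the clients' displacements, so every $X^{(t)}$ lies in $R$.
Lemma~\ref{lem:round} and \eqref{eq:gap} give
\[
\E\bigl(\norm{X^{(t+1)}}^2\bigm|X^{(t)}\bigr)\le(1-\lambda)\norm{X^{(t)}}^2 .
\]
Take expectations and use induction on $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:JNW}]
Since $0\in C$, we have $\norm{X^{(0)}-P_CX^{(0)}}\le\norm{X^{(0)}}$. Take
$\beta=1-\lambda$ if $\lambda<1$, and any $\beta\in(0,1)$ if $\lambda=1$.
\end{proof}

\subsection{The technical theorem of Jeong, Needell and Wu}\label{sec:spheres}

Although convergence no longer depends on \cite[Theorem~4]{JNW}, that result
also has a short proof. Fix a nonempty $S\subseteq[M]$, linear subspaces $C_s$,
and positive weights $p(s)$, $s\in S$, that sum to one. Put
$v_s(x)=x-P_{C_s}x$, and put $u_s(x)=v_s(x)/\norm{v_s(x)}$ when $v_s(x)\neq0$.
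Let $B$ be the set of unit vectors $x$ for which the family $(v_s(x))_{s\in S}$
is linearly dependent, and let $h_x$ be the set of unit vectors orthogonal to
every $v_s(x)$. We write $d$ for Euclidean distance, with
$d(\cdot,\emptyset)=\infty$. Using geodesic distance would only change
$\epsilon$ below by a bounded factor.

\begin{theorem}[{\cite[Theorem~4]{JNW}}]\label{thm:spheres}
For every $\epsilon>0$ there is $\alpha<1$ such that all unit vectors $x,y$ with
$d(x,B)\ge\epsilon$ and $d(y,h_x)\ge\epsilon$ satisfy
\[
f(x,y):=\sum_{s\in S}p(s)\,\norm{(I-u_s(x)u_s(x)^T)\,y}^2\le\alpha .
\]
For each such pair, $\norm{(I-u_s(x)u_s(x)^T)\,y}^2\le\alpha/(|S|\,p(s))$ for
some $s\in S$.
\end{theorem}

\begin{proof}
Let $U(x)$ be the matrix with rows $\sqrt{p(s)}\,u_s(x)^T$. On the compact set of
unit vectors with $d(x,B)\ge\epsilon$, this matrix is continuous and has full row
rank, so the least eigenvalue of $U(x)U(x)^T$ is bounded below by some $c>0$.
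With $w=P_{\ker U(x)}\,y$, it follows that
\[
f(x,y)=1-\norm{U(x)y}^2\le1-c\,\norm{y-w}^2 .
\]
If $w=0$, then $\norm{y-w}=1$. Otherwise $w/\norm{w}\in h_x$, and
\[
\epsilon\le\bigl\Vert y-w/\norm{w}\bigr\Vert
\le\norm{y-w}+(1-\norm{w})\le2\norm{y-w}.
\]
Hence $\alpha=1-c\min\{1,\epsilon^2/4\}$ works. The last assertion holds because
the smallest term of the sum is at most $\alpha/|S|$.
\end{proof}

\section{An example}\label{sec:example}

The hypothesis on $\tau$ and $\tau_g$ was used only once, to control the server's
later steps. When $\tau$ is finite, the hyperplanes $H_i$ may miss the solution
and meet far away from it. The following example, a consistent $3\times2$ system
of full column rank, shows that this can destroy convergence in mean square.

\begin{proposition}\label{prop:example}
Let $M=N=\tau=2$, $b=0$, $X^{(0)}=(2,0)$, and
\[
A_1=\begin{bmatrix}1&-1\\0&\sqrt2\end{bmatrix},\qquad
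A_2=\begin{bmatrix}64&-1\end{bmatrix}.
\]
If $\tau_g$ is sufficiently large, then
$\E\norm{X^{(2k)}}^2\ge4^k\norm{X^{(0)}}^2$ for all $k\ge0$.
\end{proposition}

\begin{proof}
Call a round \emph{ordered} if client~1 uses its first row and then its second.
This has probability $1/4$, and the client then sends $(z_1,z_2)$ to
$((z_1+z_2)/2,\,0)$.

Condition on the first round being ordered. Then $H_1=\{z_1=1\}$ and
$H_2=C_2=\{z_2=64z_1\}$, and these lines meet at $(1,64)$. Each time the server
switches lines, its distance to $(1,64)$ is multiplied by the cosine of the acute
angle between them. Its iterates, if continued indefinitely, therefore converge
to $(1,64)$ almost surely. So for large $\tau_g$, the coordinates of $X^{(1)}$
sum to at least $64$ with probability at least $3/4$. The last projection is onto
$C_2$ with probability $1/2$, so both events occur with probability at least
$1/4$.

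When they do, client~2 does not move in the second round, and $X^{(2)}$ is the
output of client~1. If that round is ordered too, then $X^{(2)}=rX^{(0)}$ with
$r\ge16$. Altogether, this outcome has probability at least $1/64$. The algorithm
commutes with scaling and uses fresh randomness in each round, so
$\norm{X^{(2k)}}\ge16^k\norm{X^{(0)}}$ with probability at least $64^{-k}$. The
claim follows from $16^2/64=4$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the convergence results of \cite{JNW} from one estimate on a
single round. The factor $1-\lambda$ cannot be lowered in general. If
$N=\tau_g=1$ and $\tau\in\{1,\infty\}$, then Lemma~\ref{lem:round} is an equality,
and Theorem~\ref{thm:main} is attained at $t=1$ when $X^{(0)}-x^*$ is an
eigenvector for $\lambda$. If $\tau<\infty$, clients are sampled uniformly, and
the blocks have equal Frobenius norms, then $W=A^TA/\norm{A}_F^2$, which gives
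the rate of \cite{SV}.

Theorem~\ref{thm:main} also covers clients that draw their rows with any fixed
positive probabilities, such as the uniform ones in the proof of
\cite[Theorem~1]{JNW}. Indeed, rescaling the equations produces these
probabilities without changing any projection. Taking $M=N=\tau=\tau_g=1$ then
recovers the bound for classical RK in \cite[Corollary~2]{JNW}.

Our estimate gives no credit to any projection after the first, so it does not
quantify the gain from increasing a finite $\tau$ that is reported in \cite{JNW}.
Those experiments use Gaussian matrices with finite $\tau$ and $\tau_g>1$. By
Proposition~\ref{prop:example}, a mean square convergence theorem for that regime
will need further hypotheses on the system or on the numbers of steps.

\end{document}
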